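# Learning Constraint Tightening from Binary Labels: A Sharp Exponential Lower Bound for a Fixed Linear Plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constraint-tightening parameters of a stochastic model predictive controller can be learned online from binary labels that record whether the constraints held. Capone, Brüdigam and Hirche proposed such a scheme and left its convergence rate open. We determine the worst-case cost of learning from labels, up to polynomial factors, when more tightening never lowers the probability of constraint satisfaction. We construct one linear plant with 13 states, a convex quadratic cost and a single linear state constraint, all known exactly. For every horizon $N\ge4$ and ratio $\rho\in(1,N]$, we give a family of bounded, zero-mean disturbance laws for this plant. On this family, every label-based method needs at least $(\rho/(\rho-1))^{N-3}/(180N)-1$ steps to find, with probability one half, a nearly feasible tightening within a factor $\rho$ of the smallest feasible one. The loops mix in time polynomial in $N$, $1/(\rho-1)$ and the inverse risk level, and their satisfaction probability is smooth and monotone. A random search attains the same base $\rho/(\rho-1)$ for monotone loops with known mixing bounds. If the model is exact and the states are recorded, polynomially many plant steps suffice.

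## I. Introduction

Stochastic model predictive control (MPC) often replaces a chance constraint by tightened constraints on a nominal prediction, with one margin per constraint and prediction step. These margins can be computed offline when the disturbance law is known or can be sampled [2], [3]. Otherwise, they can be adapted to the violations seen in operation [4].

Capone, Brüdigam and Hirche [1] cast this adaptation as binary regression. They label each measured state by whether it satisfies the constraints, fit a Gaussian process to the labels, and minimize a weighted sum of the margins subject to the fitted chance constraint. Their main theorem states that the output is nearly feasible once enough data have been collected. They name a convergence rate as future work. They also suggest that the monotonicity seen in their experiments may be enough for convergence to the optimum.

There are reasons to expect a good rate for linear plants. The controller solves a convex program, and a long horizon adds tuning parameters without adding states. Structure is also known to help with one-bit feedback. A distribution function in a fixed dimension with bounded density can be learned to accuracy $\varepsilon$ from $\varepsilon^{-3}$ bits, up to logarithmic factors [5].

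Existing lower bounds do not decide the matter. Those for Gaussian process optimization [6] allow any function in a ball of a reproducing kernel Hilbert space (RKHS), whether or not an MPC loop can produce it. Those for partially observed reinforcement learning [7] design the transitions freely. Those for linear system identification [8] let the state dimension grow. The closest result is due to Esmer et al. [9]. They show that approximating the smallest member of a monotone family of subsets of $n$ elements within a factor $\rho$ takes $(1+(\rho-1)^{\rho-1}/\rho^{\rho})^n$ membership queries, up to polynomial factors. Their problem is discrete and their oracle has no dynamics.

We show that the horizon alone can make labels exponentially less useful than states.

### A. Contribution and Structure

We prove three results. (i) For one fixed linear plant with an exact model, every label-based method needs a number of steps exponential in the horizon, in the worst case over the disturbance law. This holds under the closed-loop assumptions of [1] together with monotonicity. (ii) If the total tightening is subject to a budget, the same bound applies to the feasibility guarantee of [1] itself, for every kernel and prior. (iii) For monotone loops with known mixing bounds, the base of the exponential is attained with labels. With recorded states and an exact model, the number of plant steps becomes polynomial. We know of no earlier lower bound of this kind for constraint tightening.

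Three ingredients come from earlier work. Piecewise affine maps are realized by parametric optimization in [10] and by MPC with input saturation in [11]. Our prior on hard instances starts from the mixture of an atom and an exponential law that Verdú used for the exponential noise channel [12]. Evaluating many controllers on the same disturbances is the idea of [13]. The new part of the construction is a plant of fixed order that reads the margins one at a time and keeps its labels uninformative, even when the margins change at every step.

Section II defines the problem and Section III constructs the plant. Sections IV and V give the lower and upper bounds, and Section VI concludes. The proofs are in the appendices.

### B. Notation

Vector inequalities hold entrywise, $\mathbf 1$ is a vector of ones, and $a_+=\max\{a,0\}$. The simplex $\{\theta\in\mathbb R^n:\theta\ge0,\ \mathbf 1^\top\theta=1\}$ is denoted by $\mathcal S_n$. For an approximation ratio $\rho>1$ we write
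$$\kappa=(\rho-1)/\rho .$$

## II. Problem Setup

We use the setting of [1]. The plant is $x_{t+1}=f(x_t,u_t,w_t)$, with states in $\mathcal X$ and independent, identically distributed disturbances. The controller has a linear model $(A,B)$, which we call *exact* if $f(x,u,w)=Ax+Bu+w$. Given the current state and the margins $\gamma=(g_0,\dots,g_{N-1})\in\Gamma\subset\mathbb R^{d_\gamma}$, it solves
$$
\begin{aligned}
\min\ &\sum_{\tau=0}^{N-1}\big(l(x_{\tau|t},u_{\tau|t})+c_{\rm sl}\|s_\tau\|_2^2\big)+l_N(x_{N|t})\\
\text{s.t. }&x_{0|t}=x_t,\quad x_{\tau+1|t}=Ax_{\tau|t}+Bu_{\tau|t},\quad u_{\tau|t}\in\mathcal U,\\
&h(x_{\tau|t})\le-g_\tau+s_\tau,\qquad \tau=0,\dots,N-1,
\end{aligned}\tag{1}
$$
and applies the first input. The slacks $s_\tau\ge0$ must vanish for $\tau>\bar\tau$, where $\bar\tau\ge0$ is the least integer that makes (1) feasible. The *label* $y_t$ is one if $h(x_t)\le0$ and zero otherwise.

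**Assumption 1.** There are a compact set $\mathcal C$, a known function $V\ge1$, a probability measure $\nu$ and positive constants $\beta,\tilde\beta,K$ and $\mu<1$ such that the following hold for all $\gamma\in\Gamma$.

1. From any $x\in\mathcal C$, the law of the next state $x^+$ is at least $\tilde\beta\nu$.
2. $\mathbb EV(x^+)\le\mu V(x)$ for $x\notin\mathcal C$, and $\mathbb EV(x^+)\le K$ for $x\in\mathcal C$.
3. $\tilde\beta\nu(\mathcal C)\ge\beta$.

By [14, Theorem 1.1], in the form given in [1, Lemma 1], the loop with a fixed $\gamma$ then has a unique stationary law. Let $H(\gamma)$ be the stationary probability of the label one. The same theorem gives $\vartheta\ge1$ and $\varphi\in(0,1)$, independent of $\gamma$, with
$$|\Pr(y_t=1)-H(\gamma)|\le\vartheta V(x_0)\varphi^t.\tag{2}$$

**Assumption 2.** The set $\Gamma$ is compact and contains a point with $H>1-\delta$. The function $H$ is a known sigmoid of an element of the RKHS of a sufficiently smooth kernel.

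These are Assumptions 1–3 of [1]. Its fourth assumption concerns only the learner's prior. We add the property that tightening never hurts.

**Assumption 3.** If $\gamma\le\gamma'$, then $H(\gamma)\le H(\gamma')$.

For positive weights $a$ and a risk level $\delta$, the tuning problem is
$$\mathrm{OPT}=\min\{a^\top\gamma:\ \gamma\in\Gamma,\ H(\gamma)\ge1-\delta\}.\tag{3}$$

**Definition 1.** A *label-based tuner* with budget $T$ is a possibly randomized rule that selects $\gamma_t\in\Gamma$ for $t<T$ and returns $\hat\gamma\in\Gamma$ at time $T$. At time $t$ it may use $y_s$, $V(x_s)$ and the violation sizes $h(x_s)_+$ for all $s\le t$.

This covers Algorithm 1 of [1] whenever its waiting time depends on the state only through $V$, as the bound prescribed there does. It also covers any restriction of the search to a subspace of margins.

## III. Plant Construction and Closed-Loop Behavior

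The loop hides a vector $\theta$ in its disturbance law and works as follows. Each disturbance makes the predicted output follow a parabola that peaks at a random step $i$. The output constraint is then active only at that step, so the first input reveals $g_i$.

Two counters process these readings. The first rises if all margins reach the levels given by $\theta$. The second rises if the total tightening is large. The constraint is satisfied when either counter is high. Unless $\gamma$ is already close to a good solution, the first counter cannot run ahead of the second, and the labels say nothing about $\theta$.

### A. Plant, cost and constraints

The state is $x=(z,m,\omega,b,\xi,d,d',v,v')\in\mathbb R^{13}$, with $\omega,\xi\in\mathbb R^3$. The input is $u=(p,r,k^{(1)},\dots,k^{(7)})\in\mathbb R^{11}$, with $p\in\mathbb R^3$. Each $k^{(j)}$ is paired with a state coordinate $x^{(j)}$ and an offset $o_j$:

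| $j$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $x^{(j)}$ | $d$ | $d'$ | $v$ | $v$ | $v$ | $v'$ | $v'$ |
| $o_j$ | 0 | 0 | 0 | 4 | 2 | 0 | 4 |

Let
$$\Phi=\begin{pmatrix}1&1&0\\0&1&1\\0&0&1\end{pmatrix},\qquad \iota=\begin{pmatrix}1\\0\\0\end{pmatrix},$$
and define the *residuals*
$$e^p=p-\Phi\xi+10m\mathbf 1,\qquad e^{(j)}=k^{(j)}+x^{(j)}+10m .$$
The vector $e=(e^p,r,e^{(1)},\dots,e^{(7)})$ equals $u-Fx$ for a fixed matrix $F$. The linear map $x^+=Ax+Bu$ is
$$
\begin{aligned}
z^+&=\iota^\top p+m/2-e^{(5)}-e^{(6)},&\xi^+&=p+\omega+m\mathbf 1-r\iota,\\
d^+&=b-r,&d'^+&=r,\\
v^+&=e^{(3)}-e^{(4)}-e^{(1)},&v'^+&=e^{(6)}-e^{(7)}+e^{(2)},
\end{aligned}\tag{4}
$$
with $(m^+,\omega^+,b^+)=0$. The plant is $x_{t+1}=Ax_t+Bu_t+w_t$, and
$$l=\|e\|_2^2,\quad l_N=0,\quad h(x)=z,\quad \mathcal U=\{p\in[-1,1]^3,\ r\in[0,1],\ k^{(j)}\ge-10-o_j\}.\tag{5}$$
Thus (1) is a strictly convex quadratic program. Nothing in (4) or (5) depends on $N$, $\rho$ or $\delta$.

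### B. Disturbances

Fix $N\ge4$, $\rho\in(1,N]$ and $\delta\in(0,1/2]$. Put $\mathcal I=\{2,\dots,N-1\}$ and $n=N-2$. For $i\in\mathcal I$, let
$$\lambda_i^{-1}=i+1+\sum_{\ell=0}^{i-2}\Big(1+\ell^2+\tbinom{\ell}{2}^2\Big)\in[4,N^5],\qquad \chi^{-1}=\sum_{i\in\mathcal I}\lambda_i^{-1}.\tag{6}$$
Define
$$
\begin{gathered}
\Delta=\frac{\kappa}{2N^2},\qquad \varpi=\frac{\Delta}{\rho+3\Delta},\qquad \sigma=\frac{\chi\varpi\Delta\kappa}{3N^4},\qquad \alpha=\chi\varpi\Delta\sigma,\\
c=\chi\varpi\sigma\Big(\rho+\Delta+\frac{n\Delta}2\Big),\qquad \beta=\frac{\delta\alpha}{10},\qquad R=\frac{1-\beta}{\beta}.
\end{gathered}
$$
Since $N^{-6}\le\chi\le1/(4n)$ and $\varpi\ge\Delta/(2N)$, we have
$$\alpha,c\le\sigma\le\frac1{3N^4},\qquad \beta\le\sigma\Delta,\qquad \frac{\delta\kappa^5}{2000N^{26}}\le\beta\le\frac1{20}.\tag{7}$$
We take $\Gamma=[0,\sigma]^N$ and $a=\mathbf 1$.

The unknown is a vector $\theta\in\mathcal S_n$, indexed by $\mathcal I$. Draw three independent variables:

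- an index $i\in\mathcal I$, with probabilities $\chi/\lambda_i$;
- a number $\eta$ such that $\eta/(\sigma\Delta)$ has a fixed $C^\infty$ density with support in $[0,1]$ and mean $1/2$;
- a Bernoulli variable $Z$ with mean $\varpi$.

Set $\omega(i,\eta)=\big(\eta-2\sigma(i-1)^2,\ 2\sigma(2i-3),\ -4\sigma\big)^\top$. Since $\iota^\top\Phi^\ell=(1,\ell,\binom\ell2)$,
$$\iota^\top\Phi^{\tau-1}\omega(i,\eta)=\eta-2\sigma(\tau-i)^2,\qquad \|\omega(i,\eta)\|_\infty\le2\sigma N^2\le\tfrac12.\tag{8}$$
In the order of the state coordinates, let
$$W=\big(\tfrac32,\ 1,\ \omega(i,\eta),\ \lambda_i\sigma\theta_i,\ 0,\ 0,\ Z-1,\ \alpha,\ -c\big).$$
The disturbance equals $W$ with probability $1-\beta$ and $-R\,\mathbb EW$ with probability $\beta$. Call its law $P_\theta$. It has mean zero, and its entries are bounded by $3R/2$.

### C. Closed-loop dynamics

We distinguish two kinds of states in the cube $[-4R,4R]^{13}$.

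- A state is *regular* if $m=1$, $\omega=\omega(i,\eta)$ for some $i\in\mathcal I$ and $\eta\in[0,\sigma\Delta]$, $b\in[0,\sigma]$, $\xi\le\mathbf 1$, $d,d'\le1$ and $v,v'\le5$.
- A state is a *reset state* if its coordinates $(m,\omega,b)$ agree with those of $-R\,\mathbb EW$. In particular, $m=-R$ and $b=-R\chi\sigma$.

Let $\mathcal C$ be the set of reset states and $\mathcal X$ the set of states of either kind. Both are compact and do not depend on $\theta$. The initial state is the reset state whose remaining coordinates vanish.

**Lemma 1.** Let $\gamma\in\Gamma$. At a regular state, the MPC input satisfies
$$p=-\mathbf 1,\qquad r=\lambda_i(g_i+\eta),\qquad e^{(j)}=(x^{(j)}-o_j)_+ .$$
At a reset state it satisfies $p=\mathbf 1$, $r=0$ and $e^{(j)}=0$. In both cases, the next state is regular if the disturbance is $W$, and is a reset state otherwise.

*Proof.* See Appendix A.

We draw independent triples $(i_t,\eta_t,Z_t)$ for all $t\ge0$, whether or not they are used. They are indexed so that $w_t$ uses $(i_{t+1},\eta_{t+1},Z_t)$. Let $r_t=\lambda_{i_t}(g_{t,i_t}+\eta_t)\in[0,\sigma/2]$, where $g_{t,i}$ is the entry of $\gamma_t$ with index $i$. Let $\operatorname{sat}$ be the projection onto $[0,4]$. If $x_t$ and $x_{t+1}$ are regular, Lemma 1 gives
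$$
\begin{aligned}
(d_{t+1})_+&=(\lambda_{i_t}\sigma\theta_{i_t}-r_t)_+,&(d'_{t+1})_+&=Z_tr_t,\\
v_{t+1}&=\operatorname{sat}(v_t)+\alpha-(d_t)_+,&v'_{t+1}&=\operatorname{sat}(v'_t)-c+(d'_t)_+,\\
z_{t+1}&=1-(v_t-2)_+-(v'_t)_+.
\end{aligned}\tag{9}
$$
If $x_t$ is a reset state and $x_{t+1}$ is regular, then
$$(d_{t+1})_+=(d'_{t+1})_+=0,\qquad v_{t+1}=\alpha,\qquad v'_{t+1}=-c.\tag{10}$$
Finally, $z_{t+1}<0$ whenever $x_t$ or $x_{t+1}$ is a reset state.

**Lemma 2.** For every $\theta\in\mathcal S_n$, the loop has the following properties.

1. Assumption 1 holds with the above $\beta$, with $\tilde\beta=1$, $K=2$, $\mu=1-\beta/2$, and with $V=1$ on $\mathcal C$ and $V=2$ elsewhere. The bound (2) holds with $\vartheta=2$ and $\varphi=1-\beta$.
2. Assumption 3 holds.
3. The point $\gamma^\theta=\sigma(0,0,\theta)$ satisfies $H(\gamma^\theta)\ge1-\delta/2$.
4. $H$ is infinitely differentiable. Its partial derivatives of order $j$ are bounded by $C_j\beta^{-2j}$, where $C_j$ depends only on $j$. Assumption 2 holds with the logistic or probit sigmoid and every Matérn kernel.

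*Proof.* See Appendix A.

## IV. Lower Bound for Learning from Labels

By (7) and Lemma 2, the mixing time, the range of signal scales and the derivatives of $H$ of each order are polynomial in $N$, $1/\kappa$ and $1/\delta$. Our main result is that tuning from labels is nevertheless exponentially hard. The tuner may know everything about the loop except $\theta$.

**Theorem 1.** Consider the plant (4), (5). Let $N\ge4$, $\rho\in(1,N]$ and $\delta\in(0,1/2]$, and let $\Gamma$, $P_\theta$ and $V$ be as in Section III. Then $\sigma/2\le\mathrm{OPT}\le\sigma$ for every $\theta$. For every label-based tuner with budget $T$, there is a $\theta\in\mathcal S_n$ such that, under $P_\theta$,
$$\Pr\Big(H(\hat\gamma)\ge\tfrac14\ \text{ and }\ \mathbf 1^\top\hat\gamma\le\rho\sigma\Big)\le90N(T+1)\Big(\frac{\rho-1}{\rho}\Big)^{N-3}.\tag{11}$$

*Proof.* See Appendix A.

For example, coming within a factor two of the optimum requires $2^{N-O(\log N)}$ steps. This holds even if the output may miss the required probability by $1/4$.

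Theorem 1 of [1] promises only near feasibility. That promise is just as costly when the total tightening has a budget.

**Corollary 1.** Take $\rho=1+1/N$ and replace $\Gamma$ by $\{\gamma\in[0,\sigma]^N:\mathbf 1^\top\gamma\le\rho\sigma\}$. Assumptions 1–3 hold with the constants of Lemma 2. Suppose a label-based tuner returns $H(\hat\gamma)\ge1-\delta-1/4$ with probability at least $1/2$ for every $\theta$. Then
$$T+1\ge\frac{(N+1)^{N-3}}{180N}.$$

*Proof.* The smaller set contains $\gamma^\theta$, so Lemma 2 still applies. The second condition in (11) holds automatically, $1-\delta-1/4\ge1/4$, and $1/\kappa=N+1$. ∎

**Remark 1.** The experiments in [1] tune a single parameter, $\gamma=\tilde\gamma\mathbf 1$. For a monotone $H$ on $[0,\sigma]^N$ with $a=\mathbf 1$, this restriction loses at most a factor $N$: take $\tilde\gamma$ to be the largest entry of a minimizer. Since $\kappa\le\exp(-1/\rho)$, Theorem 1 shows that a ratio $\rho\le N$ can be guaranteed with probability $1/2$ only if
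$$\rho\ge\frac{N-3}{\log(180N(T+1))}.$$
With polynomially many labels, tuning all $N$ margins therefore improves this worst-case guarantee by at most a logarithmic factor.

## V. Matching Upper Bound and the Value of States

Now consider any loop, linear or not, with $\Gamma=[0,\bar g]^{d_\gamma}$ and $d_\gamma\ge2$. Suppose a number $0<L_0\le\mathrm{OPT}$ is known. Fix a ratio $\rho>1$, a margin $\varepsilon\in(0,1)$ and a failure probability $\zeta\in(0,1)$. Put
$$
\begin{gathered}
\varrho=1+\frac{\rho-1}{d_\gamma},\qquad L_j=L_0\varrho^j,\qquad J=\Big\lceil\frac{\log(\bar g\,a^\top\mathbf 1/L_0)}{\log\varrho}\Big\rceil,\\
M=\big\lceil3\kappa^{-(d_\gamma-1)}\log(2/\zeta)\big\rceil,\qquad T_{\rm col}=\big\lceil8\varepsilon^{-2}\log(8M(J+1)/\zeta)\big\rceil,\\
\bar V=V(x_0)+\frac K{1-\mu},\qquad T_{\rm wait}=\Big\lceil\frac{\log\big(16\vartheta\bar V(M+J)T_{\rm col}/(\varepsilon\zeta)\big)}{\log(1/\varphi)}\Big\rceil .
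\end{gathered}
$$
For a direction $\upsilon\in\mathcal S_{d_\gamma}$, let $\gamma(\upsilon,L)$ have entries $\min\{\bar g,L\upsilon_i/a_i\}$.

A *test* of $\gamma$ collects $T_{\rm col}$ labels and accepts if their mean is at least $1-\delta-\varepsilon/2$. We consider two ways of collecting them.

- *Plant test.* Apply $\gamma$ to the plant and keep one label at the end of every $T_{\rm wait}$ steps.
- *Replay test.* Once, before the search, run the plant with $\bar g\mathbf 1$ and record $T_{\rm col}$ blocks of $T_{\rm wait}$ disturbances $w_t=x_{t+1}-Ax_t-Bu_t$. To test $\gamma$, simulate the loop from $x_0$ on each block and keep the last label.

**Algorithm 1: Random ray search**

1. Set $\hat\gamma=\bar g\mathbf 1$ and $j=J$.
2. Repeat $M$ times:
   - Draw $\upsilon$ uniformly from $\mathcal S_{d_\gamma}$.
   - While $j\ge1$ and the test accepts $\gamma(\upsilon,L_{j-1})$, set $\hat\gamma=\gamma(\upsilon,L_{j-1})$ and decrease $j$ by one.
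3. Return $\hat\gamma$.

**Theorem 2.** Let Assumptions 1 and 3 hold with known $K,\mu,\vartheta,\varphi$. Let (3) have a minimizer, and let $0<L_0\le\mathrm{OPT}$. With probability at least $1-\zeta$, Algorithm 1 returns $\hat\gamma$ with
$$H(\hat\gamma)\ge1-\delta-\varepsilon,\qquad a^\top\hat\gamma\le\rho\,\mathrm{OPT},\tag{12}$$
in each of the following cases.

1. It uses plant tests. It is then label-based and takes at most $(M+J)T_{\rm col}T_{\rm wait}$ plant steps.
2. The model is exact and it uses replay tests. It then takes $T_{\rm col}T_{\rm wait}$ plant steps.

*Proof.* See Appendix B.

The quantities $T_{\rm col}$ and $T_{\rm wait}$ depend on $M$ only through $\log M$. The two theorems therefore give the following separation.

**Corollary 2.** For the loops of Theorem 1, let $T_{\rm lab}$ be the least budget with which a label-based tuner achieves (12), with $\varepsilon=1/4$ and probability at least $1/2$, for every $\theta$. Let $T_{\rm state}$ be the same quantity when the states are observed. There is a fixed polynomial $Q$ such that
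$$\frac{\kappa^{-(N-3)}}{180N}-1\le T_{\rm lab}\le\kappa^{-(N-3)}\,Q(N,\kappa^{-1},\delta^{-1}),\qquad T_{\rm state}\le Q(N,\kappa^{-1},\delta^{-1}).$$

*Proof.* The lower bound follows from (11). For the upper bounds, apply Theorem 2 with $d_\gamma=N$, $\bar g=\sigma$ and $L_0=\sigma/2$, and use (7) and Lemma 2. ∎

### A. Discussion

Theorem 2 shows that monotonicity is enough to approach the optimum, without smoothness or convexity of $H$. Theorem 1 shows that no regression model can improve on the exponential rate of this simple search in the worst case. The information is lost when states are reduced to labels. Since the controller in (1) measures the states anyway, this loss is avoidable when the model is exact.

The results have the following limits.

- The plant is engineered, and we make no claim about typical plants. The degree in (7) is large, so the separation is an asymptotic statement about long horizons.
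- The law $P_\theta$ has no density on $\mathbb R^{13}$. It fits the model of [1] because it is a measurable image of a uniform variable, and that map can be absorbed into $f$.
- We do not bound the RKHS norm uniformly in $N$. No such bound is assumed in [1].
- Tuners that read the inputs or the stage costs are not covered by Theorem 1.
- Replay saves plant steps, but Algorithm 1 still performs exponentially many simulations.

## VI. Conclusion

For monotone loops with one constraint and known polynomial mixing bounds, approximating the optimal tightening within a fixed factor $\rho$ from labels takes $(\rho/(\rho-1))^{N}$ steps in the worst case, up to polynomial factors. A single linear plant with an exact model realizes this worst case, and recording its states removes the exponential factor. We do not know whether the same separation occurs for single-input plants or for log-concave disturbances.

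## Appendix A - Proof of Theorem 1

We first solve the optimal control problem and verify the assumptions. We then choose a prior on $\theta$ and show that the labels hide it.

*Proof of Lemma 1.* In this proof, subscripts denote prediction steps. We show that (1) is feasible with $\bar\tau=0$. The remaining slack does not depend on the inputs and can be ignored.

The map from $(u_\tau)_\tau$ to $(e_\tau)_\tau$ is an affine bijection, and the objective is $\sum_\tau\|e_\tau\|_2^2$. For $\tau\ge1$, the predictions satisfy $(m_\tau,\omega_\tau,b_\tau)=0$. The bound on $k^{(j)}$ reads
$$e^{(j)}_\tau\ge x^{(j)}_\tau-o_j+10(m_\tau-1).\tag{13}$$
For $\tau\ge1$, it holds whenever $e^{(j)}_\tau\ge0$ and $x_\tau^{(j)}\le10$.

*Regular states.* Since $\Phi\iota=\iota$, we have for $\tau\ge1$
$$p_\tau=\Phi^\tau(\omega+p_0+\mathbf 1)+\sum_{s=1}^\tau\Phi^{\tau-s}e^p_s-\sum_{s=0}^{\tau-1}r_s\iota,\qquad z_{\tau+1}=\iota^\top p_\tau-e^{(5)}_\tau-e^{(6)}_\tau.\tag{14}$$
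Write $\bar e=(r_0,e_1,\dots,e_{N-1})$. For $\tau\in\mathcal I$, (14) gives
$$z_\tau=\iota^\top\Phi^{\tau-1}(\omega+p_0+\mathbf 1)-\psi_\tau^\top\bar e .$$
The vector $\psi_\tau$ has the entry $1$ at $r_0,\dots,r_{\tau-2}$, $e^{(5)}_{\tau-1}$ and $e^{(6)}_{\tau-1}$. It has the nonpositive block $-\iota^\top\Phi^{\tau-1-s}$ at $e_s^p$ for $1\le s\le\tau-1$, and is zero elsewhere. Hence $\|\psi_i\|_2^2=1/\lambda_i$ by (6), and $\psi_\tau^\top\psi_i\ge0$.

Relax the problem by keeping only three sets of constraints: $p_0\ge-\mathbf 1$, the bounds (13) at $\tau=0$, and $z_i\le-g_i$. Since $\Phi\xi-10\cdot\mathbf 1\le-\mathbf 1$ and $\Phi$ has nonnegative entries, the choice $p_0=-\mathbf 1$ minimizes both $\|e_0^p\|_2$ and $z_i$. The residuals $e_0^{(j)}$ do not affect $z_i$, so they equal $(x^{(j)}-o_j)_+$. By (8), it remains to minimize $\|\bar e\|_2$ subject to $\psi_i^\top\bar e\ge g_i+\eta$. The solution is
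$$\bar e=\lambda_i(g_i+\eta)\psi_i,\qquad \|\bar e\|_2\le\sigma,$$
and its first entry is $r_0=\lambda_i(g_i+\eta)$.

This solution also satisfies the constraints that were dropped:

- We have $z_1\le-1/2\le-g_1$. For $\tau\in\mathcal I\setminus\{i\}$, (8) gives $z_\tau\le\eta-2\sigma\le-g_\tau$.
- By (14), (7) and $\|\Phi^\ell\|_\infty\le N^2$ for $\ell<N$, we have $\|p_\tau\|_\infty\le2\sigma N^4+\sigma N^3+\sigma N\le1$ for $\tau\ge1$. Also, $r_\tau\in[0,\sigma]$.
- All $e^{(j)}_\tau$ are nonnegative, and (4) gives $d_\tau,d_\tau'\le1$ and $v_\tau,v'_\tau\le5$ for $\tau\ge1$. Thus (13) holds.

It therefore solves (1).

*Reset states.* Use $p_\tau$, $r_\tau$ and $e^{(j)}_\tau$ as decision variables, and drop all bounds (13). The relaxed problem is feasible, as one sees by taking $p_\tau=-\mathbf 1$ and the other variables zero.

At its minimizer, $e_\tau^{(j)}=0$ for $j\notin\{5,6\}$, since these variables occur only in their own cost terms. The other two also occur in the constraint on $z_{\tau+1}$. They therefore vanish for $\tau=N-1$, and otherwise
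$$e^{(5)}_\tau=e^{(6)}_\tau=\tfrac12(\iota^\top p_\tau+m_\tau/2+g_{\tau+1})_+\in[0,1].$$
At $\tau=0$ this is zero for every admissible $p_0$, because $m_0=-R\le-19$. The bounds (13) hold at $\tau=0$ because $x^{(j)}\le4R$. They hold for $\tau\ge1$ because $x_\tau^{(j)}\le1$. Hence this minimizer solves (1).

With the other variables fixed, $(p_0,r_0)$ ranges freely over $[-1,1]^3\times[0,1]$. It enters the objective through
$$\|p_0-\Phi\xi-10R\mathbf 1\|_2^2+r_0^2+\|p_1-\Phi\xi_1\|_2^2,\qquad \xi_1=p_0+\omega-R\mathbf 1-r_0\iota .$$
Here $\Phi\xi+10R\mathbf 1\ge2R\mathbf 1\ge p_0$. Moreover, $\|\omega\|_\infty\le R/2$ gives $\xi_1\le-\mathbf 1$, and so $\Phi\xi_1\le-\mathbf 1\le p_1$. The expression thus decreases when $p_0$ increases or $r_0$ decreases. It follows that $p_0=\mathbf 1$ and $r_0=0$.

*Invariance.* At every reset state, $Ax+Bu$ is the same vector $x^\circ$. It has $z=1-R/2$, $\xi=(1-R)\mathbf 1+\omega$, $d=-R\chi\sigma$, and zeros elsewhere. At a regular state, $Ax+Bu$ has $z\in[-9,-1/2]$, $\xi\in[-1,1]^3$, $|d|,|d'|\le\sigma$, $v\in[-1,4]$ and $v'\in[0,5]$. In both cases its entries are at most $2R$ in absolute value. Adding $W$ gives a regular state, and adding $-R\,\mathbb EW$ gives a reset state. ∎

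*Proof of Lemma 2.* Let $\nu$ be the law of $x^\circ+w$. This is the law of the next state from every point of $\mathcal C$, and $\nu(\mathcal C)=\beta$. From every state, $\mathbb EV(x^+)=2-\beta$. This gives Assumption 1. Two trajectories with the same $\gamma$ and the same disturbances merge one step after a common reset state. They therefore differ at time $t$ with probability at most $(1-\beta)^{t-1}$, which gives (2).

Conditioning on the number $\ell$ of steps since the last reset yields
$$H(\gamma)=\sum_{\ell\ge0}\beta(1-\beta)^\ell H_\ell(\gamma).$$
Here $H_0=H_1=1$. For $\ell\ge2$, $H_\ell$ is the probability that the recursion (9), started from (10), gives $z\le0$ at $\ell$ steps after the reset.

For fixed draws, increasing $\gamma$ increases $r_t$. By (9), this weakly decreases $(d_t)_+$ and weakly increases $(d'_t)_+$, $v_t$ and $v'_t$. So $z_t$ does not increase, and item 2 follows.

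At $\gamma^\theta$, the terms $(d_t)_+$ in (9) vanish. Thus $v\ge\min\{\ell\alpha,4\}$ at $\ell\ge1$ steps after a reset, and $H_\ell=1$ once $(\ell-1)\alpha\ge3$. Therefore
$$H(\gamma^\theta)\ge1-\beta(\lceil3/\alpha\rceil+1)\ge1-5\beta/\alpha=1-\delta/2 .$$

For item 4, note that $\gamma$ enters (9) only through the sums $g_{i_t}+\eta_t$. Let $p_\eta$ be the density of $\eta$. Conditionally on the indices and the Bernoulli variables, $H_\ell$ is the integral over $(s_1,\dots,s_\ell)$ of a $\{0,1\}$-valued function, free of $\gamma$, against $\prod_t p_\eta(s_t-g_{i_t})$. This formula defines a smooth function on $\mathbb R^N$. By the product rule, its derivatives of order $j$ are at most $C_j'(\ell/(\sigma\Delta))^j$. Summing over $\ell$ and using $\sigma\Delta\ge\beta$ gives the claimed bound.

Since $H_0=1$ and $H_2=0$, we have $0<H<1$. Composing $H$ with the inverse sigmoid gives a smooth function. After a smooth cutoff outside $\Gamma$, it lies in every Sobolev space, and hence in the RKHS of every Matérn kernel. Together with item 3, this gives Assumption 2. ∎

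The next lemma supplies the base of the exponential.

**Lemma 3.** For every $n\ge1$ and $\rho>1$, there is a random $\theta\in\mathcal S_n$ such that
$$\Pr(\theta\le q)\le33\,n\,\kappa^{n-1}\qquad\text{for all }q\ge0\text{ with }\mathbf 1^\top q\le\rho .$$

*Proof.* The claim is trivial if $\kappa^n\ge1/4$, so assume $\kappa^n<1/4$. Then $s=n/(\rho-1)\ge n\log(1/\kappa)>1$.

Let $\tilde\theta_1,\dots,\tilde\theta_n$ be independent. Each is zero with probability $\kappa$ and is otherwise exponential with mean $\rho/n$. Since $s-n/\rho=s/\rho$, for every $y\ge0$
$$\mathbb E\big[\exp(s\tilde\theta_i);\,\tilde\theta_i\le y\big]=\kappa+\frac n{\rho^2}\int_0^y\exp(sx/\rho)\,dx=\kappa\exp(sy/\rho).\tag{15}$$

The sum $S=\mathbf 1^\top\tilde\theta$ has mean one and vanishes with probability $\kappa^n$. By Markov's inequality, $\Pr(0<S\le2)\ge1/4$. Cover $(0,2]$ by $\lceil2s\rceil\le3s$ consecutive intervals of length $1/s$. For one of them, the event $E=\{t-1/s<S\le t\}$ has probability at least $1/(12s)$.

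Let $\theta$ be $\tilde\theta/S$ conditioned on $E$. On $E$, the inequality $\tilde\theta/S\le q$ implies $\tilde\theta\le tq$. Also, $\exp(1-st+sS)\ge1$ on $E$. By (15),
$$\Pr(\tilde\theta/S\le q,\ E)\le\exp(1-st)\,\kappa^n\exp(st\,\mathbf 1^\top q/\rho)\le\exp(1)\,\kappa^n .$$
Dividing by $\Pr(E)$ and using $s\kappa=n/\rho\le n$ proves the claim. ∎

We say that $\gamma$ *hits* $\theta$ if
$$\sum_{i\in\mathcal I}g_i\le(\rho+3\Delta)\sigma\qquad\text{and}\qquad g_i\ge(\theta_i-2\Delta)\sigma\ \text{ for all }i\in\mathcal I .$$
Define
$$Y_t=Z_tr_t-c,\qquad X_t=\alpha-(\lambda_{i_t}\sigma\theta_{i_t}-r_t)_+-Y_t .$$
By (9), these drive $v'$ and $v-v'$, respectively, with a delay of two steps. The key point is that $X_t$ has negative mean at every $\gamma$ that does not hit $\theta$, whether its total tightening is large or small.

**Lemma 4.** Fix $\theta$ and $\gamma_t=\gamma\in\Gamma$, and let $\Lambda=8\alpha/\sigma^2$. If $\gamma$ does not hit $\theta$, then $\mathbb E\exp(\Lambda X_t)\le1$. If $\mathbf 1^\top\gamma\le\rho\sigma$, then $\mathbb E\exp(\Lambda Y_t)\le1$.

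*Proof.* Since $\Pr(i_t=i)\lambda_i=\chi$, the definition of $c$ gives
$$\mathbb EY_t=\chi\varpi\Big(\sum_{i\in\mathcal I}g_i-(\rho+\Delta)\sigma\Big).$$
This is at most $-\alpha$ if $\mathbf 1^\top\gamma\le\rho\sigma$.

Suppose $\gamma$ does not hit $\theta$. If $\sum_{i\in\mathcal I} g_i>(\rho+3\Delta)\sigma$, then $\mathbb EY_t>2\alpha$, and so $\mathbb EX_t\le-\alpha$. Otherwise, some index has $\sigma\theta_i-g_i-\eta\ge\sigma\Delta$ for all $\eta\in[0,\sigma\Delta]$. In that case
$$\mathbb EX_t\le\alpha-\chi\sigma\Delta+\chi\varpi\sigma(\rho+\Delta)=-\alpha,$$
where we used $\Delta=\varpi(\rho+3\Delta)$.

Each of $X_t$ and $Y_t$ takes values in an interval of length $\sigma$. Whenever its mean is at most $-\alpha$, Hoeffding's lemma bounds its exponential moment by $\exp(-\Lambda\alpha+\Lambda^2\sigma^2/8)=1$. ∎

We combine Lemma 4 with Ville's inequality: a nonnegative supermartingale started at one reaches $\exp(\Lambda/2)$ with probability at most
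$$\varepsilon_0:=\exp(-\Lambda/2)=\exp(-12N^4/\kappa)\le\kappa^N/100 .$$

**Lemma 5.** For any sequence $\gamma_t\in\Gamma$ and any time $t$ at which $x_t$ is regular,
$$v_t-v_t'\le4\sigma+\max_{0\le\ell\le t-1}\sum_{s=\ell}^{t-2}X_s,\qquad v_t'\le\max_{0\le\ell\le t-1}\sum_{s=\ell}^{t-2}Y_s,\tag{16}$$
where empty sums are zero. If $x_{t+1}$ is also regular and $v_t-v_t'<1$, then
$$(z_{t+1})_+=\big(1-(v_t')_+\big)_+.\tag{17}$$

*Proof.* In the first two steps after a reset, (9) and (10) give $v-v'\le2\alpha+c\le4\sigma$ and $v'=-c$. For later steps, we use that $\operatorname{sat}$ is nondecreasing and 1-Lipschitz, with $\operatorname{sat}(0)=0$. This gives
$$v_{t+1}-v'_{t+1}\le(v_t-v_t')_++X_{t-1},\qquad v_{t+1}'\le(v_t')_++Y_{t-1},$$
and (16) follows by induction.

If $v_t'\ge1$, both sides of (17) vanish. If $v_t'<1$, then $v_t<2$, and (17) follows from (9). ∎

**Lemma 6.** If $\mathbf 1^\top\gamma\le\rho\sigma$ and $\gamma$ does not hit $\theta$, then $H(\gamma)<1/4$.

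*Proof.* With $\gamma$ held fixed, the pairs $(X_s,Y_s)$ are independent and identically distributed. Read the sums in (16) backwards in time. By Lemma 4 and Ville's inequality, each maximum reaches $1/2$ with probability at most $\varepsilon_0$.

Suppose neither does, and $x_t$ and $x_{t+1}$ are regular. Then $v_t-v_t'<1$ and $v_t'<1$, so (17) gives $z_{t+1}>0$. Hence $\Pr(y_{t+1}=1)\le2\beta+2\varepsilon_0\le0.12$ for all $t\ge1$. Letting $t\to\infty$ in (2) proves the claim. ∎

*Proof of Theorem 1.* Item 3 of Lemma 2 gives $\mathrm{OPT}\le\sigma$. By Lemma 6, a feasible $\gamma$ either has $\mathbf 1^\top\gamma>\rho\sigma$ or hits $\theta$. In the second case, $\mathbf 1^\top\gamma\ge(1-2n\Delta)\sigma\ge\sigma/2$. Hence $\mathrm{OPT}\ge\sigma/2$.

*A reference run.* The tuner's observations are determined by the reset times and the values $(z_t)_+$. Run the tuner with the true reset times, but with the following substitute for $(z_{t+1})_+$. The substitute is zero if $t$ or $t+1$ is a reset time, and is $(1-(v_t')_+)_+$ otherwise.

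By (9) and (10), the value of $v_t'$ at regular times is computed from the draws and the selected margins without using $\theta$. Let $\bar\gamma_0,\dots,\bar\gamma_{T-1}$ be the margins selected in this reference run, and let $\bar\gamma_T$ be its output. None of them depends on $\theta$.

*The true run follows the reference run.* Fix $\theta$ and apply the sequence $\bar\gamma_t$ to the plant under $P_\theta$, with the same draws. Let $\mathcal F_t$ be generated by the tuner's randomness, all reset times, and the triples $(i_s,\eta_s,Z_s)$ with $s<t$. Then $\bar\gamma_t$ is $\mathcal F_t$-measurable, and the triple with index $t$ is independent of $\mathcal F_t$.

Put $\bar X_t=0$ if $\bar\gamma_t$ hits $\theta$, and $\bar X_t=X_t$ otherwise. By Lemma 4, $\exp(\Lambda\sum_{s=\ell}^{t-1}\bar X_s)$ is a supermartingale in $t\ge\ell$, for each $\ell$. We apply Ville's inequality and take a union bound over $\ell<T$. With probability at least $1-T\varepsilon_0$, all these sums with $t\le T$ are below $1/2$.

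Suppose that this happens and that none of $\bar\gamma_0,\dots,\bar\gamma_T$ hits $\theta$. Then Lemma 5 gives $v_t-v'_t<1$ at all regular times $t<T$. By (17), the plant produces exactly the observations of the reference run. By induction on $t$, the tuner makes the same choices in the true run, so $\hat\gamma=\bar\gamma_T$. Lemma 6 then excludes the event in (11). The probability of that event is therefore at most
$$T\varepsilon_0+\sum_{t=0}^T\Pr(\bar\gamma_t\text{ hits }\theta).\tag{18}$$

*Averaging over $\theta$.* Draw $\theta$, independently of everything else, from the law of Lemma 3 for the ratio $\rho'=\rho+(\rho-1)/n$. If a fixed $\gamma$ hits $\theta$, then $\theta\le q$ for the vector with entries $q_i=g_i/\sigma+2\Delta$, and
$$\mathbf 1^\top q\le\rho+(2n+3)\Delta\le\rho' .$$
Since $(\rho'-1)/\rho'\le(1+1/n)\kappa$, every fixed $\gamma$ hits $\theta$ with probability at most
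$$33\,n\,(1+1/n)^{n-1}\kappa^{n-1}\le90\,n\,\kappa^{N-3}.$$
The $\bar\gamma_t$ are independent of $\theta$. The average of (18) is thus at most
$$T\kappa^N/100+90\,n(T+1)\kappa^{N-3}\le90N(T+1)\kappa^{N-3},$$
so some $\theta$ satisfies (11). ∎

## Appendix B - Proof of Theorem 2

Call a test *accurate* if its label mean is within $\varepsilon/2$ of $H(\gamma)$. An accurate test accepts every $\gamma$ with $H(\gamma)\ge1-\delta$. It accepts no $\gamma$ with $H(\gamma)<1-\delta-\varepsilon$. We first show that all tests are accurate with probability at least $1-\zeta/2$.

*Plant tests.* Each direction causes at most one rejection, and each acceptance decreases $j$. There are thus at most $M+J\le M(J+1)$ tests, which gives the step count.

Assumption 1 implies $\mathbb E[V(x^+)\mid x]\le\mu V(x)+K$ for every $\gamma$. Hence $\mathbb EV(x_t)\le\bar V$ under any adaptive choice of margins. The waiting periods start at multiples of $T_{\rm wait}$. By Markov's inequality, with probability at least $1-\zeta/4$, all of them start from states with $V\le4\bar V(M+J)T_{\rm col}/\zeta$. In that case (2) shows that each label has conditional mean, given the past up to the start of its waiting period, within $\varepsilon/4$ of $H(\gamma)$.

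By the Azuma–Hoeffding inequality, the label mean of one test differs from the average of these conditional means by more than $\varepsilon/4$ with probability at most
$$2\exp(-T_{\rm col}\varepsilon^2/8)\le\frac{\zeta}{4M(J+1)}.\tag{19}$$
A union bound over the tests completes this case.

*Replay tests.* Condition on the $M$ directions. They determine at most $M(J+1)$ candidates and are independent of the recorded disturbances. For each candidate, the simulated labels are independent. By (2), their common mean is within $\varepsilon/4$ of $H(\gamma)$. Hoeffding's inequality gives (19) again, and a union bound over the candidates completes this case.

*The search.* Let $\gamma^*$ minimize (3), and put $\rho''=\rho/\varrho>1$. Call a direction *good* if $\upsilon_i\ge a_i\gamma_i^*/(\rho''\,\mathrm{OPT})$ for all $i$. These lower bounds sum to $1/\rho''$. The good directions therefore form a translate of $(1-1/\rho'')\mathcal S_{d_\gamma}$, which has probability
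$$(1-1/\rho'')^{d_\gamma-1}=\kappa^{d_\gamma-1}(1-1/d_\gamma)^{d_\gamma-1}\ge\kappa^{d_\gamma-1}/3 .$$
With probability at least $1-\zeta/2$, one of the $M$ directions is good.

Assume that this happens and that all tests are accurate. The initial point $\bar g\mathbf 1$ is feasible by Assumption 3. Throughout the search we therefore have $H(\hat\gamma)\ge1-\delta-\varepsilon$ and $a^\top\hat\gamma\le L_j$.

For a good direction and $L\ge\rho''\,\mathrm{OPT}$, we have $\gamma(\upsilon,L)\ge\gamma^*$, so the test accepts. Once that direction has been processed, either $j=0$ or $L_{j-1}<\rho''\,\mathrm{OPT}$. In both cases $L_j\le\rho\,\mathrm{OPT}$. Since $j$ never increases, (12) follows. ∎
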